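# Beyond Covering Numbers: A Short Proof of the Mean-Field Limit for Bottleneck Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Bilas, Esser and Mukherjee showed that stochastic gradient descent (SGD) on a wide nonlinear autoencoder with a scalar bottleneck follows two coupled mean-field (MF) equations with high probability. Their proof combines covering numbers, several distances between measures, several concentration inequalities and a second-order expansion of the risk. We prove the theorem from one elementary moment inequality, one comparison lemma and one scalar recursion. The argument recovers their explicit constants, applies to every bottleneck dimension, and improves the growth in the time horizon from $e^{O(T^2)}$ to $e^{O(T)}$. We also correct the original statement at very short horizons, where it fails as printed.

## 1 Introduction

A bottleneck autoencoder (BAE) compresses its input with one network and reconstructs it with another. When both networks are wide, training should be described by two probability measures, one for each population of neurons. The main theorem of Das, Bilas, Esser and Mukherjee [Das+26, Theorem 1] makes this quantitative.

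The difficulty is that the decoder is evaluated at a random point produced by the encoder. The proof in [Das+26], which is the only one we know, handles this by controlling sampling errors uniformly over all inputs and all latent values. This suggests a question:

<p align="center"><em>Does the bottleneck require any uniform concentration at all?</em></p>

We show that it does not, and that most of the remaining machinery can be removed as well.

**Theoretical analysis of MF limits.** Three lines of earlier work are relevant.

*i) Bounds in expectation.* The classical method couples each particle to an independent copy of the limit dynamics and estimates their mean distance [Szn91]. Mean-square versions appear in [DeB+20], for a continuous-time model of SGD on two-layer networks, and in [FL26], for gradient flow on residual networks. Such estimates alone do not give the Gaussian tails required here.

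*ii) High-probability bounds for two-layer networks.* The works [MMN18, MMM19] use the same coupling and prove separate concentration estimates for the different sources of error. In [MMM19] the dimension disappears from the width error, though not from the step-size error.

*iii) Compositional networks.* Quantitative limits are known for multilayer networks [NP20] and residual networks [Chi25]. Two MF networks joined through a finite-dimensional layer appear in [RZG23]. The closest work is [Das+26], which extends approach ii) to BAEs. It splits the error of each population into four terms and compares bounded Lipschitz, Wasserstein and parametric distances. It then uses a covering argument for sampling, Azuma–Hoeffding for gradient noise, and McDiarmid's inequality with a separate bias estimate for the risk.

**Our contribution.** We show that approach i), carried out in $L^p$, already gives the high-probability theorem. Specifically, (i) we give a short, complete proof of [Das+26, Theorem 1], with the correction explained in Remark 3, and (ii) we obtain a stronger moment bound with no explicit dependence on the dimension. No lemma of [Das+26] is used. Apart from elementary facts, the argument quotes only the method of characteristics for a linear continuity equation, which the original proof also needs.

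**Technical novelty.** We take the $L^p$ norm over the randomness *before* taking any supremum. This has three consequences.

First, the vector field and the risk are averages over the input. By Minkowski's inequality we may therefore work with one input at a time. For a fixed input, the Lipschitz property replaces the random latent value by its deterministic limit. Every sampling error is then an i.i.d. average of a fixed function, so there is no function class to cover.

Second, the resulting lemma compares an *arbitrary* random network with an i.i.d. sample from an *arbitrary* law. We apply it to the SGD iterate at a grid time and the limit particles at an intermediate time. This single application handles tracking, sampling and the time discretization of the field. The same lemma bounds the risk.

Third, sampling errors and gradient noise obey the same moment inequality, whose constant is $\sqrt p$. Tail bounds therefore follow at the very end from Markov's inequality.

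The tools themselves are known. The coupling is that of [Szn91], and sampling errors are evaluated along a deterministic limiting forward pass in [Chi25, FL26]. The moment inequality goes back to [Pin94]; see also [Rio09]. Passing from $\sqrt p$ moment growth to tail bounds is standard for particle systems [Del04] and random matrix products [Hua+22]. Our contribution is to arrange these tools so that the other estimates become unnecessary.

**Remark 1 (Multi-dimensional bottlenecks).** The theorem in [Das+26] concerns latent dimension $b=1$, and an extension is outlined there. Our proof is the same for every $b$, so we give it in that generality.

Section 2 summarizes the results, Section 3 defines the model, and Section 4 states the theorems. The complete proofs occupy Appendices B and C.

## 2 Main Results

Consider a BAE of width $N$, trained with step size of order $\epsilon$ up to time $T$.

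<u>Result 1: SGD follows the MF dynamics.</u> With high probability, test-function averages and the risk stay close to their MF values throughout training. The empirical measures converge almost surely whenever $\epsilon_N\log N\to0$. This is Theorem 1, the main theorem of [Das+26].

<u>Result 2: A bound on every moment.</u> At each step, these errors have $L^p$ norm at most
$$
c\,e^{cT}\sqrt{p\,(N^{-1}\vee\epsilon)}\qquad\text{for all }p\ge2,
$$
where $c$ depends only on the regularity constants. This is Theorem 2, and Result 1 follows from it by choosing $p$.

## 3 Bottleneck AE in the Mean Field Limit

Let $P$ be the data distribution on $\mathbb R^d$ and put $D=d+b$. An encoder neuron $w=(w_1,w_2)$ and a decoder neuron $u=(u_1,u_2)$, both in $\mathbb R^d\times\mathbb R^b$, compute
$$
\phi(x;w)=w_2\,\sigma(\langle w_1,x\rangle),\qquad \psi(\alpha;u)=u_1\,\sigma(\langle u_2,\alpha\rangle).
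$$
We join the $i$-th decoder neuron and the $i$-th encoder neuron into one particle. For a law $\rho$ of particles $\theta=(u,w)$, the latent value, reconstruction and decoder Jacobian are
$$
\alpha(x;\rho)=\int\phi(x;w)\,d\rho,\qquad
\hat x(x;\rho)=\int\psi(\alpha(x;\rho);u)\,d\rho,\qquad
J(x;\rho)=\int\nabla_\alpha\psi(\alpha(x;\rho);u)\,d\rho .
$$
They depend only on the marginals $\rho_U,\rho_W$. So do the risk and its first variations,
$$
\mathcal R(\rho)=\tfrac12\mathbb E_x|\hat x-x|^2,\qquad
\Psi_U(u;\rho)=\mathbb E_x\langle\hat x-x,\psi(\alpha;u)\rangle,\qquad
\Psi_W(w;\rho)=\mathbb E_x\langle\hat x-x,J\phi(x;w)\rangle .
$$
The single-sample update direction and its mean are
$$
\begin{aligned}
F(\theta;x,\rho)&=-\Big(\nabla_u\psi(\alpha;u)^\top(\hat x-x),\ \ \nabla_w\phi(x;w)^\top J^\top(\hat x-x)\Big),\\
G(\theta;\rho)&=\mathbb E_xF(\theta;x,\rho)=-\big(\nabla_u\Psi_U(u;\rho),\ \nabla_w\Psi_W(w;\rho)\big).
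\end{aligned}\tag{1}
$$

SGD starts from i.i.d. particles $\theta_1^0,\dots,\theta_N^0$ with law $\rho_{U,0}\otimes\rho_{W,0}$. It uses i.i.d. data $x_0,x_1,\ldots\sim P$, independent of the initialization, and sets
$$
\theta_i^{k+1}=\theta_i^k+\epsilon\,\xi(k\epsilon)\,F(\theta_i^k;x_k,\hat\rho_k),\qquad
\hat\rho_k=\frac1N\sum_{i=1}^N\delta_{\theta_i^k}.\tag{2}
$$
The finite-width risk $\mathcal R_N$ at step $k$ is exactly $\mathcal R(\hat\rho_k)$. With $\rho_t=\rho_{U,t}\otimes\rho_{W,t}$, the MF equations are
$$
\partial_t\rho_{U,t}=\xi(t)\,\nabla_u\cdot\big(\rho_{U,t}\nabla_u\Psi_U(u;\rho_t)\big),\qquad
\partial_t\rho_{W,t}=\xi(t)\,\nabla_w\cdot\big(\rho_{W,t}\nabla_w\Psi_W(w;\rho_t)\big).\tag{3}
$$
As in [Das+26], a solution of (3) is given. It is understood to be distributional and weakly continuous in time. We do not need to assume that it is unique.

## 4 Mean Field Risk

The hypotheses are those of [Das+26], except that we omit the condition $\int_0^\infty\xi=\infty$.

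**Assumption 1.** The schedule $\xi$ is $L_\xi$-Lipschitz and $|\xi|\le M_\xi$.

**Assumption 2.** The parameters lie in a compact convex set $\Omega=\Omega_U\times\Omega_W$. That is, $\Omega$ contains the SGD iterates and the supports of $\rho_t$ up to the horizon considered.

**Assumption 3.** The support $\mathcal X$ of $P$ is bounded.

**Assumption 4.** The activation satisfies $\sigma\in C^2(\mathbb R)$.

The second sentence of Assumption 2 spells out how [Das+26] uses it, since the dynamics there have no projection step.

**Remark 2 (The constant $M$).** Let $\mathcal A$ be the convex hull of $\phi(\mathcal X\times\Omega_W)$, which contains every latent value. By compactness there is $M\ge1$ such that $|x|\le M$ on $\mathcal X$ and the five maps
$$
\phi,\quad\nabla_w\phi,\quad\psi,\quad\nabla_u\psi,\quad\nabla_\alpha\psi
$$
are bounded by $M$ and $M$-Lipschitz in each of $w\in\Omega_W$, $u\in\Omega_U$ and $\alpha\in\mathcal A$. For $b=1$, the constant $M$ of [Das+26] has these properties. In particular,
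$$
|J|\le M,\qquad|\hat x-x|\le2M,\qquad|F|,\,|G|\le\sqrt{4M^4+4M^6}\le3M^3.\tag{4}
$$

Fix a test function $f$ with $\|f\|_\infty,\|f\|_{\rm Lip}\le1$. The three errors to be controlled are
$$
E_U^k=\int f(u)\,d(\hat\rho_k-\rho_{k\epsilon}),\qquad
E_W^k=\int f(w)\,d(\hat\rho_k-\rho_{k\epsilon}),\qquad
E_{\mathcal R}^k=\mathcal R(\hat\rho_k)-\mathcal R(\rho_{k\epsilon}).
$$

**Theorem 1 (Propagation of chaos for BAEs, after [Das+26]).** *Suppose Assumptions 1–4 hold.*

*(a) Take the upper bounds $M_\xi,L_\xi$ to be at least $1$. For $T,\delta\ge0$ and $0<\epsilon<1$, put*
$$
C=10^3M^{10}\max\{L_\xi M_\xi^2,\ M_\xi d^{1/4}\},\qquad\tau=\sqrt T\vee T\vee\frac4C,
$$
$$
\mathrm{err}_{N,D}(\delta)=\sqrt{N^{-1}\vee\epsilon}\,\Big(\sqrt{D+\log\big(N(T/\epsilon\vee1)\big)}+\delta\Big).
$$
*Then, with probability at least $1-e^{-\delta^2}$,*
$$
\begin{aligned}
\max_{0\le k\le T/\epsilon}\big(|E_U^k|\vee|E_W^k|\big)&\le2C\,\tau\,e^{CT^2}\,\mathrm{err}_{N,D}(\delta),\\
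\max_{0\le k\le T/\epsilon}|E_{\mathcal R}^k|&\le10M^3C\,(\sqrt T\vee T\vee1)\,e^{CT^2}\,\mathrm{err}_{N,D}(\delta).
\end{aligned}
$$

*(b) Fix $t\ge0$ and let $N\to\infty$ with $\epsilon_N\log N\to0$. Almost surely, the two marginals of $\hat\rho_{\lfloor t/\epsilon_N\rfloor}$ converge weakly to $\rho_{U,t}$ and $\rho_{W,t}$.*

**Remark 3 (Comparison with the printed statement).** The failure probability in [Das+26] is $7e^{-\delta^2}$, and the conditions on $\epsilon_N$ there imply ours. There are two other differences.

1. The original has $\sqrt T\vee T$ in place of $\tau$. The two agree for $T\ge16C^{-2}$, and hence for all $T\ge1.6\cdot10^{-5}$. A correction is unavoidable, because the printed bound vanishes as $T\to0$ while the initial sampling error does not. Appendix D shows that the printed bound is false for $T\le C^{-2}/5$, and extends our proof of it to all $T\ge C^{-2}$.
2. The normalization $M_\xi,L_\xi\ge1$ excludes no schedule and serves only to match the formula for $C$. The original proof also needs lower bounds on these constants, since it bounds $(L_\xi+M_\xi^2)^2$ by a numerical multiple of $L_\xi^2M_\xi^4$.

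We deduce Theorem 1 from the next estimate, which needs neither adjustment. Let $\bar\theta_i(t)$ be the limit particles, defined by
$$
\bar\theta_i(t)=\theta_i^0+\int_0^t\xi(s)\,G(\bar\theta_i(s);\rho_s)\,ds.\tag{5}
$$

**Theorem 2 (Moment bounds).** *Suppose Assumptions 1–4 hold. For $T\ge0$, $0<\epsilon<1$ and $p\ge2$, put*
$$
h_p=\sqrt{p\,(N^{-1}\vee\epsilon)},\qquad
\Gamma=42M^7(L_\xi+M_\xi+M_\xi^2)(\sqrt T\vee T)\,e^{14M^4M_\xi T}.
$$
*Then, for all $i\le N$ and $0\le k\le T/\epsilon$,*
$$
\|\theta_i^k-\bar\theta_i(k\epsilon)\|_p\le\Gamma h_p,\qquad
\|E_U^k\|_p,\ \|E_W^k\|_p\le(\Gamma+2)h_p,\qquad
\|E_{\mathcal R}^k\|_p\le4M^3(\Gamma+2)h_p .
$$

**Proof sketch.** The difference between (2) and (5) is a martingale plus an integrated difference of drifts. Lemma 1 bounds the martingale. Lemma 2 bounds the drift difference by a multiple of the current particle error plus $h_p$. This gives a linear recursion for the particle error, and Lemma 2 transfers the result to test functions and the risk. Theorem 1 follows from Markov's inequality with $p$ of order $\delta^2+\log(T/\epsilon)$. Appendix C contains the full argument.

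## 5 Discussion and Future Work

The bottleneck enters the proof at one point, inequality (7), where the encoder error passes through the decoder at the cost of a factor $M$. The proof has no explicit dependence on $d$ or $b$, although $M$ may depend on both.

Two limitations of the original theorem remain. Confinement to a compact set is assumed, and the bound grows exponentially with the horizon. It would be interesting to know whether uniform-in-time results for shallow networks, such as [GB26], extend across a bottleneck.

## Appendix A: Notation

We write $|\cdot|$ for the Euclidean norm. The matrices $\nabla_u\psi$ and $\nabla_w\phi$ carry the operator norm. The $d\times b$ matrices $\nabla_\alpha\psi$ and $J$ carry the Frobenius norm, which is Euclidean and dominates the operator norm.

The symbol $\mathbb E_x$ integrates over a fresh input $x\sim P$ only. The norm $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ is taken over the initialization and the training data. Minkowski's inequality gives $\|\mathbb E_xZ(x)\|_p\le\mathbb E_x\|Z(x)\|_p$, and likewise for integrals over time.

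## Appendix B: Preliminaries

**Characteristics.** We use the following standard fact [AGS08, Proposition 8.1.8]. Let $(\mu_t)_{t\le T}$ be a weakly continuous family of probability measures on $\mathbb R^D$ solving $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ in distributions. Suppose that $v$ is Borel, that $v_t$ is locally bounded and locally Lipschitz uniformly in $t$, and that $\int_0^T\!\int|v_t|\,d\mu_t\,dt<\infty$. Then the solution of $\dot y=v_t(y)$ with $y(0)\sim\mu_0$ almost surely exists on $[0,T]$, and $y(t)\sim\mu_t$.

Once the given solution $\rho_t$ is inserted into $\Psi_U$ and $\Psi_W$, each equation in (3) has this form. The hypotheses hold because $\sigma\in C^2$, the quantities $x,\alpha,\hat x,J$ are bounded, and $\Omega$ is compact. The field in (5) is deterministic, so the particles $\bar\theta_1(t),\dots,\bar\theta_N(t)$ are i.i.d. with law $\rho_t$. By continuity their paths almost surely stay in $\Omega$, and (4) gives
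$$
|\bar\theta_i(t)-\bar\theta_i(s)|\le3M^3M_\xi|t-s|.\tag{6}
$$

The next lemma is known [Pin94, Rio09]. We include its proof.

**Lemma 1 (Moment inequality).** *Let $Y_1,\dots,Y_n$ be random vectors in a Euclidean space with $|Y_j|\le c$ and $\mathbb E[Y_j\mid Y_1,\dots,Y_{j-1}]=0$. Then $\|Y_1+\dots+Y_n\|_p\le c\sqrt{pn}$ for every $p\ge2$.*

*Proof.* Fix $j$ and $\eta>0$. Put $S=Y_1+\dots+Y_{j-1}$ and $q(s)=\eta+\mathbb E|S+sY_j|^p$. Since $\mathbb E[Y_j\mid S]=0$, we have $q'(0)=0$. The Hessian of $v\mapsto|v|^p$ has operator norm $p(p-1)|v|^{p-2}$, so Jensen's inequality gives
$$
q''(s)\le p(p-1)c^2\,\mathbb E|S+sY_j|^{p-2}\le p(p-1)c^2\,q(s)^{1-2/p}.
$$
Because $2/p\le1$, it follows that $(q^{2/p})''\le\frac2p\,q^{2/p-1}q''\le2(p-1)c^2$. Integrating twice on $[0,1]$ and letting $\eta\to0$ yields
$$
\|S+Y_j\|_p^2\le\|S\|_p^2+(p-1)c^2 .
$$
Sum over $j$. ∎

## Appendix C: Proofs of the main statements

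### C.1 Technical Lemma

**Lemma 2 (Comparison with an i.i.d. sample).** *Let $\bar\theta_1,\dots,\bar\theta_N$ be i.i.d. with law $\rho$ on $\Omega$. Let $\theta_1,\dots,\theta_N$ be any random points of $\Omega$ on the same probability space, with empirical measure $\hat\rho$. For $p\ge2$ put*
$$
r=\max_i\|\theta_i-\bar\theta_i\|_p+2\sqrt{p/N}.
$$

*(i) If a deterministic map $g$ from $\Omega$ to a Euclidean space is bounded by $c$ and $c$-Lipschitz, then $\|\int g\,d(\hat\rho-\rho)\|_p\le cr$.*

*(ii) $\|\mathcal R(\hat\rho)-\mathcal R(\rho)\|_p\le4M^3r$.*

*(iii) $\|G(\theta_i;\hat\rho)-G(\bar\theta_i;\rho)\|_p\le14M^4r$ for every $i$.*

*Proof.* For (i), write
$$
\int g\,d(\hat\rho-\rho)=\frac1N\sum_i\big(g(\theta_i)-g(\bar\theta_i)\big)+\frac1N\sum_i\Big(g(\bar\theta_i)-\int g\,d\rho\Big).
$$
The first average has $L^p$ norm at most $c\max_i\|\theta_i-\bar\theta_i\|_p$. The terms of the second are independent, centered and bounded by $2c$. By Lemma 1 it has norm at most $2c\sqrt{p/N}$.

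Now fix $x\in\mathcal X$. Let $\alpha,\hat x,J$ be computed from $\rho$, and let $\alpha',\hat x',J'$ be computed from $\hat\rho$. Part (i) with $g=\phi(x;\cdot)$ gives $\|\alpha'-\alpha\|_p\le Mr$. Replacing $\alpha'$ by $\alpha$ inside the decoder gives
$$
|\hat x'-\hat x|\le M|\alpha'-\alpha|+\Big|\int\psi(\alpha;u)\,d(\hat\rho-\rho)\Big|.\tag{7}
$$
Since $\alpha$ is deterministic, (i) applies to the last term. The same argument works with $\nabla_\alpha\psi$ in place of $\psi$. Hence
$$
\|\hat x'-\hat x\|_p,\ \|J'-J\|_p\le M^2r+Mr\le2M^2r.\tag{8}
$$

By (4), the losses $\frac12|\hat x'-x|^2$ and $\frac12|\hat x-x|^2$ differ by at most $2M|\hat x'-\hat x|$. Averaging over $x$ and using (8) proves (ii).

For (iii), change one factor at a time in the two components of (1):
$$
\begin{aligned}
|F(\theta_i;x,\hat\rho)-F(\bar\theta_i;x,\rho)|
\le{}&2M^2\big(|\theta_i-\bar\theta_i|+|\alpha'-\alpha|\big)+M|\hat x'-\hat x|\\
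&+2M^3|\theta_i-\bar\theta_i|+2M^2|J'-J|+M^2|\hat x'-\hat x|.
\end{aligned}
$$
The right side has $L^p$ norm at most $(2M^2+6M^3+6M^4)r\le14M^4r$. Average over $x$. ∎

### C.2 Proof of Theorem 2

Put $\Delta_k=\max_i\|\theta_i^k-\bar\theta_i(k\epsilon)\|_p$ and $\lambda=14M^4M_\xi$. For $k\le T/\epsilon$, equations (2) and (5) give
$$
\begin{aligned}
\theta_i^k-\bar\theta_i(k\epsilon)
={}&\sum_{j<k}\epsilon\,\xi(j\epsilon)\big[F(\theta_i^j;x_j,\hat\rho_j)-G(\theta_i^j;\hat\rho_j)\big]\\
&+\sum_{j<k}\int_{j\epsilon}^{(j+1)\epsilon}\big[\xi(j\epsilon)G(\theta_i^j;\hat\rho_j)-\xi(t)G(\bar\theta_i(t);\rho_t)\big]\,dt .
\end{aligned}
$$

The terms of the first sum are martingale differences, because $x_j$ is independent of the initialization and the earlier data. By (4) they are bounded by $6M^3M_\xi\epsilon$. Lemma 1 bounds the $L^p$ norm of this sum by
$$
6M^3M_\xi\,\epsilon\sqrt{pk}\le6M^3M_\xi\sqrt T\,h_p .
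$$

In the integrand, replacing $\xi(j\epsilon)$ by $\xi(t)$ costs at most $3M^3L_\xi\epsilon$. Apply Lemma 2(iii) to the points $\theta_i^j$ and the i.i.d. sample $\bar\theta_i(t)\sim\rho_t$. By (6), here $r\le\Delta_j+3M^3M_\xi\epsilon+2h_p$. Since $\epsilon\le h_p$, the integrand has $L^p$ norm at most
$$
3M^3L_\xi\epsilon+\lambda r\le\lambda\Delta_j+M^7(3L_\xi+42M_\xi^2+28M_\xi)\,h_p .
$$

Adding the two contributions gives
$$
\Delta_k\le A+\lambda\epsilon\sum_{j<k}\Delta_j,\qquad A=42M^7(L_\xi+M_\xi+M_\xi^2)(\sqrt T\vee T)\,h_p .
$$
By induction, $\Delta_k\le A(1+\lambda\epsilon)^k\le Ae^{\lambda T}=\Gamma h_p$.

Finally, apply Lemma 2(i) and (ii) to $\theta_i^k$ and $\bar\theta_i(k\epsilon)$, for which $r\le(\Gamma+2)h_p$. This gives the bounds on $E_U^k$, $E_W^k$ and $E_{\mathcal R}^k$. ∎

### C.3 Proof of Theorem 1

Let $Z$ be any of $E_U^k$, $E_W^k$ and $E_{\mathcal R}^k/(4M^3)$, with $k\le T/\epsilon$. Theorem 2 and Markov's inequality give
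$$
\mathbb P\big(|Z|>e(\Gamma+2)h_p\big)\le e^{-p}.\tag{9}
$$

*Part (a).* There are at most $6(T/\epsilon\vee1)$ such variables. Choose
$$
p=2+\log(T/\epsilon\vee1)+\delta^2 .
$$
The events in (9) then have total probability at most $6e^{-2}e^{-\delta^2}\le e^{-\delta^2}$. Since $D\ge2$, we also have $h_p\le\mathrm{err}_{N,D}(\delta)$.

It remains to compare constants. As $M,M_\xi,L_\xi\ge1$,
$$
42M^7(L_\xi+M_\xi+M_\xi^2)\le0.126\,C,\qquad
14M^4M_\xi T\le CT^2+\frac{49M^8M_\xi^2}{C}\le CT^2+0.049 .
$$
Therefore
$$
e\Gamma\le\tfrac12\,C(\sqrt T\vee T)\,e^{CT^2}.\tag{10}
$$
Together with $2e\le6\le\frac32C\tau$, this gives $e(\Gamma+2)\le2C\tau e^{CT^2}$, which proves the test-function bounds. The risk bound follows on multiplying by $4M^3$, because $\tau\le\sqrt T\vee T\vee1$.

*Part (b).* Use (9) with $T=t$, $k=\lfloor t/\epsilon_N\rfloor$ and $p=2+2\log N$. The probabilities are summable in $N$, and $h_p\to0$. By the Borel–Cantelli lemma, $E_U^k\to0$ almost surely. By (6),
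$$
\Big|\int f\,d\rho_{U,k\epsilon_N}-\int f\,d\rho_{U,t}\Big|\le3M^3M_\xi\epsilon_N\to0 .
$$
Thus $\int f(u)\,d\hat\rho_k\to\int f\,d\rho_{U,t}$ almost surely. Applying this to countably many $f$ whose linear span is dense in the continuous functions on $\Omega_U$ gives almost sure weak convergence. The same argument applies to $E_W^k$ and $\Omega_W$. ∎

## Appendix D: Discussion of Very Short Horizons

This appendix supports Remark 3 and is not used in the proofs above.

**The printed bound fails for $T\le C^{-2}/5$.** Let $P$ be the point mass at $0$, and take $\sigma=\tanh$ and $\xi\equiv1$. Then $\alpha=0$ and $\hat x=0$, so no particle moves and all assumptions hold for compactly supported initial laws. Let $\rho_{U,0}$ be uniform on $\{v,-v\}$ for a unit vector $v$. Let $f(u)$ be $\langle u,v\rangle$ clipped to $[-1,1]$.

With probability $2^{-N}$ every decoder neuron equals $v$, and then $E_U^0=1$. Take $\epsilon=1/N$ and $\delta=\sqrt N$. For large $N$ we have $2^{-N}>7e^{-\delta^2}$, while $\mathrm{err}_{N,D}(\delta)\to1$. The printed bound would therefore force
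$$
2C(\sqrt T\vee T)\,e^{CT^2}\ge1 .
$$
Since $C\ge10^3$, this is false for $T\le C^{-2}/5$. The same example with $T=1$ and $\xi\equiv M_\xi\to0$ shows that the formula for $C$ needs a lower bound on $M_\xi$.

The step responsible in [Das+26] absorbs the sampling error of $f$ into the trajectory bound. To hold for all $N,\epsilon,\delta$, that step requires $T\ge C^{-2}$.

**The printed bound holds for $T\ge C^{-2}$.** Keep $p$ as in the proof of Theorem 1(a). Writing $\bar u_i$ for the decoder component of $\bar\theta_i$, we have
$$
|E_U^k|\le\frac1N\sum_i|\theta_i^k-\bar\theta_i(k\epsilon)|+\Big|\frac1N\sum_if(\bar u_i(k\epsilon))-\int f\,d\rho_{U,k\epsilon}\Big|.
$$
By Theorem 2, the first term exceeds $e\Gamma h_p$ with probability at most $e^{-p}$. An average of $N$ independent variables in $[-1,1]$ deviates from its mean by more than $s$ with probability at most $2e^{-Ns^2/2}$ [Hoe63]. So the second term exceeds $\sqrt2\,h_p$ with probability at most $2e^{-p}$.

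Including the encoder's sampling term and the risk, the failure probability is at most $6e^{-p}$ for each $k$, and at most $2e^{-\delta^2}$ in total. By (10) and $\frac12+\sqrt2<2$, the bounds of Theorem 1(a) hold with probability at least $1-2e^{-\delta^2}$ when $4/C$ is replaced by $1/C$ in $\tau$. For $T\ge C^{-2}$ these are exactly the inequalities printed in [Das+26].
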